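# Non-gradient Stochastic Approximation Is Nearly Optimal Already in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karimi, Miasojedow, Moulines and Wai (2019) showed that stochastic approximation (SA) finds a point where the mean field has norm at most $\varepsilon$ from $O(\varepsilon^{-4})$ noisy evaluations, provided the field descends some smooth Lyapunov function. The standard matching lower bound uses a dimension that grows with $1/\varepsilon$. We determine the optimal exponent under their assumptions in every fixed dimension, over all randomized algorithms. SA is optimal up to an absolute constant for $d\ge3$, and up to a factor $\log^3(1/\varepsilon)$ in the plane. On the line the optimal exponent is $3$. The lower bounds hold with additive Gaussian noise and with bounded noise. We apply the method to quasi-nonexpansive fixed-point problems, where the exponent $4$ first appears in dimension three, and to Lipschitz mean fields with state-dependent Markov noise.

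**Keywords:** stochastic approximation, non-gradient mean field, minimax lower bound, fixed dimension, unpredictable paths

## 1 Introduction

A stochastic approximation (SA) scheme (Robbins and Monro, 1951) looks for a root of a vector field $h:\mathbb R^d\to\mathbb R^d$ that can only be measured with noise. It iterates
$$\eta_{n+1}=\eta_n-\gamma_{n+1}Y_{n+1},\tag{1}$$
where $Y_{n+1}$ is a measurement of the mean field $h(\eta_n)$. Karimi et al. (2019) analyzed (1) without assuming that $h$ is a gradient. They only require $c_0+c_1\langle\nabla V,h\rangle\ge\|h\|^2$ for some smooth Lyapunov function $V$. When $c_0=0$, their bound gives $\|h\|\le\varepsilon$ after $O(\varepsilon^{-4})$ steps. They also gave a lower bound for the recursion (1) itself, and asked for one with a non-convex $V$.

If the dimension may grow polynomially in $1/\varepsilon$, the answer follows from the gradient case (Drori and Shamir, 2020; Arjevani et al., 2023). For a fixed small number of parameters, one would expect much better algorithms. With exact values and gradients, for example, gradient descent is polynomially suboptimal in every dimension up to five (Ou et al., 2026).

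We show that, under the assumptions of Karimi et al., no polynomial improvement is possible beyond dimension one. We make two contributions.

1. We prove that the minimax number of queries is $\tilde\Theta(\varepsilon^{-3})$ for $d=1$, $\tilde\Theta(\varepsilon^{-4})$ for $d=2$, and $\Theta(\varepsilon^{-4})$ for $d\ge3$. The dependence on the other parameters is also sharp, up to logarithms when $d\le 2$.
2. We treat two narrower classes. When $V$ is the squared distance to a root, the exponent is $3$ in the plane and $4$ from dimension three. When $V$ is convex and $h$ is Lipschitz, the exponent is still $4$ from dimension three. In dimension four we also obtain the sharp dependence on the mixing time of a state-dependent Markov noise.

The starting point is that the descent condition is weak where $V$ is steep. There $h$ may run almost along a level set, with a downhill component of order $1/\|\nabla V\|$ that noise conceals. We construct a steep valley whose floor follows a random path, and a field that is close on the walls to one known in advance. To make this possible, the walls move one dyadic scale at a time. They fall on one predetermined set of strips and rise on another.

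**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $e_1$ for the first basis vector and $a_+=\max(a,0)$. Points are written $\eta=(x,y)\in\mathbb R\times\mathbb R^{d-1}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2 Stochastic Approximation Problems and Their Complexity

We work under three assumptions.

**H1.** The field $h$ is Borel, and $c_1\langle\nabla V(\eta),h(\eta)\rangle\ge\|h(\eta)\|^2$ for all $\eta\in\mathbb R^d$.

**H2.** The function $V$ is $L$-smooth, and $V(0)-\inf V\le\Delta$.

**H3.** Given the past, the response $Y$ to a query at $\eta$ has mean $h(\eta)$ and satisfies $\mathbb E\|Y-h(\eta)\|^2\le\sigma^2$.

These are the hypotheses of Karimi et al. (2019, Theorem 1) with $c_0=\sigma_1=0$ and a bound on the initial gap. Our lower bounds therefore also apply to their larger class.

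An algorithm knows $c_1,L,\Delta,\sigma,\varepsilon$. It chooses its queries adaptively, possibly at random, and outputs any point $\hat\eta$. Let $n_d$ be the smallest number of queries with which some algorithm achieves $\mathbb P(\|h(\hat\eta)\|\le\varepsilon)\ge7/8$ on every instance of H1–H3. Put
$$R=c_1\sqrt{L\Delta}/\varepsilon .$$
Throughout, $R$ and $\sigma/\varepsilon$ exceed a sufficiently large absolute constant.

Run (1) from $0$ with a constant step $\gamma\le(2c_1L)^{-1}$. The cited theorem shows that an iterate chosen uniformly among the first $n$ satisfies
$$\mathbb E\|h(\hat\eta)\|^2\le \frac{2c_1\Delta}{n\gamma}+2c_1L\sigma^2\gamma .$$
Taking $\gamma=\varepsilon^2/(32c_1L\sigma^2)$ and applying Markov's inequality gives
$$n_d\le CR^2\sigma^2/\varepsilon^2\qquad\text{for every }d.\tag{2}$$

**Case 1. Two or more dimensions.** Our main result is that (2) is essentially the best possible.

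> **Theorem 1.** We have
> $$n_2\ge c\,\frac{R^2}{\log^3R}\,\frac{\sigma^2}{\varepsilon^2},\qquad\qquad n_d\ge c\,R^2\,\frac{\sigma^2}{\varepsilon^2}=c\,\frac{c_1^2L\Delta\sigma^2}{\varepsilon^4}\quad(d\ge3).$$

**Case 2. One dimension.** Here a polynomial improvement is possible.

> **Theorem 2.** We have $\;cR\,\sigma^2/\varepsilon^2\le n_1\le C(R\log R)\,\sigma^2/\varepsilon^2$.

Up to logarithms, the best attainable value of $\|h\|^2$ after $n$ queries is thus $n^{-2/3}$ on the line and $n^{-1/2}$ in every other dimension.

Both lower bounds hold with i.i.d. additive Gaussian noise. They also hold with noise bounded by $\sigma$. The hard instances satisfy $\|\nabla V\|\le C\sqrt{L\Delta}$. Hence they meet the extra condition $\|\nabla V\|\le d_0+d_1\|h\|$ of Karimi et al. (2019, Theorem 2), with $d_0=C\sqrt{L\Delta}$ and any $d_1>0$.

Theorem 1 uses two freedoms that these assumptions leave. The field may be much smaller than $\nabla V$, and it may jump across hyperplanes. Section 3.2 removes the jumps for $d\ge3$, at the cost of one logarithm when $d=3$.

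**Related Studies.** Arjevani et al. (2023) proved the bound $\Omega(L\Delta\sigma^2\varepsilon^{-4})$ for gradient fields in dimension polynomial in $1/\varepsilon$. We know of no earlier bound with this exponent in dimension two or three.

For exact oracles in the plane, $O(\varepsilon^{-1})$ function values suffice (Hollender and Zampetakis, 2023), and so do $\tilde O(\varepsilon^{-4/3})$ gradients (Zhou, Sugiyama and Suzuki, 2026). With values and gradients, the exponent $2$ of gradient descent becomes optimal for randomized algorithms exactly at $d=6$ (Ou et al., 2026; see also Zhou, Liu and Suzuki, 2026). Theorem 2 adapts the noiseless construction and algorithm of Chewi et al. (2023).

Our proof borrows two ideas. The comparison of two paths that share a random prefix comes from the relational adversary method of Aaronson (2006), and Lemma 2 is a version of that method for noisy responses. Multiscale unpredictable paths are due to Benjamini et al. (1998) and Häggström and Mossel (1998). Bubeck and Mikulincer (2020) applied such paths to stationary points. The main new ingredient is the construction in Lemmas 1 and 3.

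### 2.1 Complexity Analysis

The lemmas of this section are proved in Appendix A.

**Normalization.** Set $\varepsilon_0=10^{-3}$. Suppose $(V,h)$ satisfies H1–H2 with constants $(1,L_0,T)$ in place of $(c_1,L,\Delta)$. Put $a=\varepsilon/\varepsilon_0$ and $\kappa=c_1L/(aL_0)$. Then
$$\eta\mapsto \frac{a}{c_1\kappa}V(\kappa\eta),\qquad \eta\mapsto a\,h(\kappa\eta)$$
satisfy H1–H2 with constants $(c_1,L,\Delta)$ if $T=\varepsilon_0^2R^2/L_0$. The accuracy and the noise level are both multiplied by $a$.

In the lower bounds we may therefore assume that $c_1=1$, that $\varepsilon=\varepsilon_0$, that $L_0$ is an absolute constant, and that $T$ and $\sigma$ are large. A lower bound passes to higher dimensions by padding $h$ and the responses with zeros.

**Noise.** Our normalized fields have $d\le4$ and $\|h\|\le3$. A query at $\eta$ returns a fresh sample from $Q_{h(\eta)}$, where $Q_z$ is either of the following laws:

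- the Gaussian law $\mathcal N(z,\sigma^2I/d)$;
- the law with mean $z$ and independent coordinates in $\{\pm\sigma/4\}$.

For $\sigma\ge24$, the second law satisfies $\|Y-z\|\le\sigma$. In both cases the densities obey
$$\int q_z^2/q_{z'}\le\exp(\|z-z'\|^2/v),\qquad v=\sigma^2/22.\tag{3}$$
Indeed, the left side equals $\exp(d\|z-z'\|^2/\sigma^2)$ in the first case and $\prod_i\big(1+\frac{(z_i-z_i')^2}{\sigma^2/16-z_i'^2}\big)$ in the second.

The first lemma produces a descent field that stays close to a prescribed direction.

**Lemma 1.** For each unit vector $u$ there is a $C$-Lipschitz map $M_u:\mathbb R^d\to\mathbb R^d$ with the following property. If $\langle u,g\rangle\ge-1$, then $z=M_u(g)$ satisfies
$$\langle g,z\rangle\ge\|z\|^2,\qquad\min(1,\|g\|)\le\|z\|\le3,\qquad\|z-u\|^2\le\frac{160}{1+\|g\|^2}.$$

The second turns closeness to a common field into a lower bound.

**Lemma 2.** Let $(h_\omega)$ be a family of fields bounded by $3$, let $u$ be a fixed field, and let $(\omega,\omega')$ be an exchangeable pair. Assume that:

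(a) the sets $\{\|h_\omega\|\le\varepsilon_0\}$ and $\{\|h_{\omega'}\|\le\varepsilon_0\}$ are disjoint with probability at least $3/4$;

(b) for all $\eta$ and $\omega'$,
$$\mathbb E\big[\|h_\omega(\eta)-u(\eta)\|^2\,\mathbf 1\{h_\omega(\eta)\ne h_{\omega'}(\eta)\}\,\big|\,\omega'\big]\le\alpha .$$

Then every algorithm with $n$ queries fails with probability at least $3/16-2n\alpha/v$, on average over $\omega$. In particular, success probability $7/8$ requires $n\ge v/(32\alpha)$.

Now let $d\in\{2,3\}$, let $K\ge1$ be an integer, and put $N=d^K$. Call a path $S=(S_0,\dots,S_N)$ in $\mathbb R^{d-1}$ *admissible* if $S_0=0$ and, for every integer $k\ge0$,
$$|t-t'|\le d^k\ \Longrightarrow\ \|S_t-S_{t'}\|_\infty\le2^k.\tag{4}$$

**Lemma 3.** There are step functions $s:\mathbb R\to\{\pm1\}$ and $t:\mathbb R\to\{0,\dots,N\}$, depending only on $d$ and $K$, with the following property. For every admissible $S$ there is a $23$-smooth function $V_S$ such that:

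(i) $V_S(0)-\inf V_S$ is at most $5NK$ if $d=2$ and at most $7N$ if $d=3$, and $\|\nabla V_S\|\le11\sqrt N$;

(ii) $s(x)\,\partial_xV_S(x,y)\ge-1$ everywhere;

(iii) $\nabla V_S(x,y)$ depends on $S$ only through $S_0,\dots,S_{t(x)}$;

(iv) if $r=\|y-S_{t(x)}\|_\infty\ge4$, then $\|\nabla V_S(x,y)\|\ge\min(r/8,\sqrt N)$;

(v) if $\|\nabla V_S(x,y)\|\le\varepsilon_0$, then $\|y-S_N\|_\infty<4$.

The essential property is (ii): a single sign pattern serves all paths.

**Lemma 4.** There is an exchangeable pair $(\omega,\omega')$, determining admissible paths $S$ and $S'$, and an index $J$ such that:

- $J$ is uniform on $\{0,\dots,\lfloor N/2\rfloor\}$ and independent of $\omega'$;
- $S_t=S'_t$ for $t\le J$;
- given $(\omega',J)$, for $1\le j\le N-J$, the coordinates of $S_{J+j}$ are independent with densities at most $p_j$.

Here $p_j=8K/j$ if $d=2$, and $p_j=32\,j^{-\log_32}$ if $d=3$.

**Proof of Theorem 1.** Take the paths of Lemma 4 and define
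$$u(x,y)=s(x)e_1,\qquad h_\omega(\eta)=M_{u(\eta)}\big(\nabla V_S(\eta)\big).$$
By (ii), Lemma 1 applies, so H1 holds. We verify the hypotheses of Lemma 2.

By Lemma 1 and (v), every point with $\|h_\omega\|\le\varepsilon_0$ satisfies $\|y-S_N\|_\infty<4$. The two sets in (a) can therefore meet only if $\|S_N-S'_N\|_\infty<8$. This has probability at most $16p_{\lceil N/2\rceil}$, which is below $1/4$ for large $K$.

For (b), fix $\eta=(x,y)$ and put $t=t(x)$. By (iii), the two fields agree at $\eta$ when $t\le J$. By Lemma 1 and (iv),
$$\|h_\omega(\eta)-u(\eta)\|^2\le\frac{C}{1+\|y-S_t\|^2}+\frac CN .$$
Given $\omega'$ and $J=t-j$ with $j\ge1$, the expectation of $(1+\|y-S_t\|^2)^{-1}$ is at most
$$b_j=\begin{cases}\pi p_j,&d=2,\\ \pi p_j^2\log(1+j^2)+j^{-2},&d=3.\end{cases}$$
For $d=3$ we integrated over the disc of radius $j$ about $y$, and bounded the integrand by $j^{-2}$ outside it. Each value of $J$ has probability at most $2/N$, so (b) holds with
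$$\alpha=\frac CN\Big(1+\sum_{j=1}^Nb_j\Big).$$

For $d=2$ this gives $\alpha\le CK^2/N$. Choose the largest $K$ with $5NK\le T$. Lemma 2 gives
$$n\ge c\sigma^2N/K^2\ge c\sigma^2T/\log^3T.$$

For $d=3$ the series $\sum b_j$ converges, because $2\log_32>1$. Choose the largest $K$ with $7N\le T$. Lemma 2 gives $n\ge c\sigma^2T$. Undoing the normalization proves both bounds. ∎

**Proof of Theorem 2.** The upper bound is proved in Appendix B.1. For the lower bound, put $w=\sqrt T$ and let $\omega,\omega'$ be independent and uniform on $[0,T]$. Define
$$V_\omega'(x)=-1+\big(w-\operatorname{dist}(x,\omega+T\mathbb Z)\big)_+,\qquad h_\omega=\min(V_\omega',1),\qquad u=-1.$$
Each triangular bump has area $w^2=T$, so $V_\omega$ is $T$-periodic. It is $1$-smooth, and its gap is at most $T$ because $V_\omega'\ge-1$. Also $h_\omega V_\omega'\ge h_\omega^2$, which is H1.

Outside the bumps, $h_\omega=u$. A fixed point lies in a bump with probability $2/w$, so (b) holds with $\alpha=8/w$. The bumps of $\omega$ and $\omega'$ meet with probability at most $4/w$, which gives (a). Lemma 2 yields $n\ge c\sigma^2\sqrt T$. ∎

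## 3 Applications

The same tools apply to convex Lyapunov functions. Define
$$\Gamma_2(\rho)=\rho,\qquad\Gamma_3(\rho)=\rho^2/\log\rho,\qquad\Gamma_d(\rho)=\rho^2\quad(d\ge4).$$

**Proposition 1.** Let $d\in\{2,3,4\}$ and let $\rho$ be large. Let $\omega,\omega'$ be independent and uniform in the ball of radius $\rho$ about $0$ in $\mathbb R^{d-1}$. Suppose that a unit field $u$ and functions $V_\omega$ satisfy
$$\langle u,\nabla V_\omega\rangle\ge-1,\qquad\|\nabla V_\omega(x,y)\|\ge\min(\|y-\omega\|,\rho).$$
Then $h_\omega=M_u(\nabla V_\omega)$ satisfies the hypotheses of Lemma 2 with $\alpha\le C/\Gamma_d(\rho)$.

*Proof.* The sets in (a) meet only if $\|\omega-\omega'\|\le2\varepsilon_0$, which has probability below $1/4$. By Lemma 1, the expectation in (b) is at most
$$C\rho^{-2}+C\rho^{1-d}\int_0^\rho\frac{r^{d-2}}{1+r^2}\,dr\le \frac{C}{\Gamma_d(\rho)}.\qquad∎$$

### 3.1 Fixed Points of Quasi-nonexpansive Maps

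Suppose a map $\mathcal T$ satisfies $\|\mathcal T(\eta)-\eta^\star\|\le\|\eta-\eta^\star\|$ for all $\eta$. For the residual $h(\eta)=\eta-\mathcal T(\eta)$, this is equivalent to $2\langle\eta-\eta^\star,h(\eta)\rangle\ge\|h(\eta)\|^2$. That is H1 with a quadratic Lyapunov function.

Let $n_d^\star$ be the complexity of the subclass of H1–H3 in which $V(\eta)=\frac L2\|\eta-\eta^\star\|^2$ for an unknown $\eta^\star$. The following is proved in Appendix B.2.

**Proposition 2.** We have $n_2^\star\le C(R\log^2R)\,\sigma^2/\varepsilon^2$.

> **Corollary 1.** For every $d\ge2$, $\;n_d^\star\ge c\,\Gamma_d(R)\,\sigma^2/\varepsilon^2$. The optimal exponent of $1/\varepsilon$ is therefore $3$ in the plane and $4$ for every $d\ge3$.

*Proof.* For $d\le4$, apply Proposition 1 and Lemma 2 with
$$\rho=\sqrt{2T},\qquad V_\omega=\tfrac12(x^2+\|y-\omega\|^2),\qquad u=\operatorname{sign}(x)e_1,$$
where $\operatorname{sign}(0)=1$. For $d>4$, pad $h$ and $\eta^\star$ with zeros. This preserves H1 for the full quadratic. The matching upper bounds are Proposition 2 and (2). ∎

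Comparing with Theorem 1, a general Lyapunov function in the plane costs a further factor $R$, up to logarithms.

**Related Studies.** This form of H1 is known as star-cocoercivity; see Loizou et al. (2021). If $\mathcal T$ is nonexpansive between all pairs of points, then $\tilde O(\varepsilon^{-2})$ queries suffice in every dimension (Chen and Luo, 2024; Shehu, 2026). Corollary 1 shows that requiring nonexpansiveness only toward the solution doubles the exponent, already in $\mathbb R^3$.

### 3.2 Lipschitz Mean Fields and State-dependent Markov Noise

In the Markov setting of Karimi et al. (2019), a query at $\eta$ moves a state $\xi$ by a kernel $P_\eta$ and returns $H_\eta(\xi)$ at the new state. The mean field is the average of $H_\eta$ under the stationary law of $P_\eta$.

Their Theorem 2 replaces H3 by the following conditions:

- $\|H_\eta-h(\eta)\|\le\sigma$ and $\|\nabla V\|\le d_0+d_1\|h\|$;
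- the Poisson equation $\hat H_\eta-P_\eta\hat H_\eta=H_\eta-h(\eta)$ has a solution, with $\hat H_\eta$ and $P_\eta\hat H_\eta$ bounded by $L^{(0)}_{PH}$;
- $P_\eta\hat H_\eta(\xi)$ is $L^{(1)}_{PH}$-Lipschitz in $\eta$ for every $\xi$.

> **Corollary 2.** Restrict to convex $V$ with $\|\nabla V\|\le C\sqrt{L\Delta}$, and to $Cc_1L$-Lipschitz fields $h$.
>
> 1. Under H1–H3, at least $c\,\Gamma_d(R)\sigma^2/\varepsilon^2$ queries are needed for every $d\ge2$.
> 2. Let $d\ge4$ and $\tau\ge1$. In the Markov setting with $L^{(0)}_{PH}=\tau\sigma$ and $L^{(1)}_{PH}=C\tau c_1L$, at least $c\,\tau R^2\sigma^2/\varepsilon^2$ queries are needed.

*Proof.* Take $\rho=\sqrt{2T}$, $u=e_1$ and
$$V_\omega(x,y)=\int_0^{\|y-\omega\|}\min(r,\rho)\,dr.$$
This function is convex and $1$-smooth, with gap at most $T$ and gradient bounded by $\rho$. Since $u$ is constant, $h_\omega=M_u(\nabla V_\omega)$ is $C$-Lipschitz. Proposition 1 and Lemma 2 give the first claim.

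For the second, use the bounded law $Q$ and set
$$H_\eta(\xi)=\xi,\qquad P_\eta(\xi,\cdot)=(1-\tau^{-1})\delta_\xi+\tau^{-1}Q_{h(\eta)}.$$
The unique stationary law is $Q_{h(\eta)}$. The function $\hat H_\eta(\xi)=\tau(\xi-h(\eta))$ satisfies $P_\eta\hat H_\eta(\xi)=(\tau-1)(\xi-h(\eta))$. It therefore solves the Poisson equation with the stated constants.

The chain is resampled at times that are independent of $\omega$. Given these times, an algorithm can be simulated with one query to $Q$ per resampling. The expected number of resamplings in $n$ steps is $n/\tau$. Averaging Lemma 2 gives failure probability at least $3/16-2n\alpha/(\tau v)$, and the claim follows. ∎

The order $\tau\varepsilon^{-4}$ is attained by SA. Fix $c_1,L,\Delta,\sigma$, and take $\gamma=d_1=(\tau n)^{-1/2}$ in Theorem 2 of Karimi et al. Their constants then satisfy $C_h,C_\gamma=O(\tau)$ and $C_{0,n}=O(\tau\gamma)$. Once $n/\tau$ is large, their bound reads $\mathbb E\|h\|^2=O(\sqrt{\tau/n})$.

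**Related Studies.** Repeating observations to force a factor $\tau$ is a standard device; see Duchi et al. (2012). The new point is that it can be combined with an $\varepsilon^{-4}$ instance in dimension four.

## 4 Conclusion

Under the hypotheses of Karimi et al. (2019), the exponent of SA can be improved on the line and in no other dimension. From dimension three, their martingale-noise bound with a tuned step size is optimal up to an absolute constant.

Three questions remain. The first is to close the logarithmic gaps. The second is the exponent for Lipschitz fields in the plane, which our results place between $3$ and $4$. The third is the low-dimensional complexity under the stronger condition $\|\nabla V\|\le d_1\|h\|$ with $d_1$ fixed, which our instances do not satisfy.

## Appendix A. Analysis of the Lower Bounds

### A.1 Proof of Lemma 1

For $\|g\|\le2$, set $M_u(g)=g$. For $\|g\|\ge2$, set
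$$w=u+\frac{2g}{\|g\|^2},\qquad\lambda=(3-\|g\|)_+,\qquad M_u(g)=\lambda g+(1-\lambda)w.$$
This map is continuous, and its derivative is bounded by an absolute constant on each of its three pieces. Hence it is $C$-Lipschitz.

The first two claims are immediate for $\|g\|\le2$. Suppose $\|g\|\ge2$, and put $\zeta=1+\langle u,g\rangle\ge0$. Then
$$1\le\|w\|^2=1+\frac{4\zeta}{\|g\|^2}\le1+\zeta=\langle g,w\rangle .$$
The set $\{z:\|z\|^2\le\langle g,z\rangle\}$ is a ball containing $g$ and $w$, so it contains $z=M_u(g)$. The numbers $\|g\|^2$, $\langle g,w\rangle$ and $\|w\|^2$ are all at least $1$, so $\|z\|\ge1$. Also $\|z\|\le3$, because $\|w\|\le2$ and $\lambda=0$ for $\|g\|\ge3$.

Finally, $\|z-u\|\le4$ for $\|g\|\le3$, and $\|z-u\|=2/\|g\|$ for $\|g\|\ge3$. These give the last claim. ∎

### A.2 Proof of Lemma 2

By conditioning on its random seed, we may assume that the algorithm is deterministic. Let $p_i$ and $p_i'$ be the densities of the first $i$ responses under $h_\omega$ and $h_{\omega'}$. The next query $\eta_i$ is a fixed function of these responses. Define
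$$\Phi_i=\int\frac{p_ip_i'}{p_i+p_i'},\qquad\Phi_0=\tfrac12 .$$

Let $A,B>0$ and $\lambda=A/(A+B)$. Jensen's inequality under $q_z$, followed by (3), gives
$$\frac{A+B}{AB}\int\frac{Aq_z\,Bq_{z'}}{Aq_z+Bq_{z'}}=\int\frac{q_z}{\lambda q_z/q_{z'}+1-\lambda}\ge\frac1{\lambda\int q_z^2/q_{z'}+1-\lambda}\ge e^{-\|z-z'\|^2/v}.$$
Apply this with $A=p_i$ and $B=p_i'$. Since $e^{-a}\ge1-a$ and $AB/(A+B)\le\min(A,B)$, we obtain $\Phi_n\ge\frac12-Z$, where
$$Z=\frac1v\sum_{i=0}^{n-1}\int\min(p_i,p_i')\,\|h_\omega(\eta_i)-h_{\omega'}(\eta_i)\|^2 .$$

Write $D(\omega,\omega',\eta)$ for the quantity inside the expectation in (b). The integrand above is at most
$$2p_i'\,D(\omega,\omega',\eta_i)+2p_i\,D(\omega',\omega,\eta_i).$$
For fixed responses, $p_i'$ depends only on $\omega'$. Conditioning on $\omega'$ and using (b), the integral of the first term has expectation at most $2\alpha$. By exchangeability, so does that of the second. Hence $\mathbb EZ\le4n\alpha/v$.

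Let $e(\omega)$ be the failure probability on $h_\omega$. When the sets in (a) are disjoint, every output fails for at least one of the two fields. In that case
$$e(\omega)+e(\omega')\ge\int\min(p_n,p_n')\ge\Phi_n\ge\tfrac12-Z.$$
Since $Z\ge0$, taking expectations gives $2\,\mathbb Ee(\omega)\ge\frac38-4n\alpha/v$. ∎

### A.3 Proof of Lemma 3

Put $G=\sqrt N$. In Steps 1–3, $S$ denotes one coordinate of the path.

**Step 1: cross-sections of the valley.** Let $\beta$ vanish on $(-\infty,2]$ and have derivative
$$\beta'(w)=\min\{1,(w-2)_+,(10-w)_+\}.$$
Thus $\beta$ is nondecreasing, is convex on $(-\infty,9]$, and has slope $1$ on $[3,9]$. For $k\ge0$, define
$$B_k(w)=2^k\min(2^k,G)\,\beta(w/2^k).$$
Then $0\le B_k'\le\min(2^k,G)$, and $B_k'$ is $1$-Lipschitz.

A *profile centered at* $a\in\mathbb R$ is a function
$$f(y)=\sum_{k\ge0}\big[B_k(y-r_k)+B_k(l_k-y)\big],\qquad|l_k-a|\le 2^k,\quad|r_k-a|\le2^k.$$
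With $z=y-a$, every such profile has the following properties.

- **(P1)** It is nonnegative, vanishes for $|z|\le1$, and is convex on $|z|\le4$.
- **(P2)** $|f'|\le4G$, and $f'$ is $4$-Lipschitz.
- **(P3)** $\operatorname{sign}(z)f'(y)\ge\min(|z|/8,G)$ for $|z|\ge4$.

By symmetry it suffices to check these for $z\ge0$. The terms $B_k(l_k-y)$ then vanish, and $(y-r_k)/2^k$ lies within $1$ of $z/2^k$.

The $k$th term is therefore zero for $z\le2^k$, so the sum is locally finite. For $z\le4$, every argument of $\beta$ is at most $5$. This proves (P1).

The $k$th term is constant for $z\ge11\cdot2^k$. At most four indices satisfy $1\le z/2^k\le11$, which proves (P2).

For $z\ge4$, choose $k$ with $4\le z/2^k<8$. The $k$th term has derivative $\min(2^k,G)\ge\min(z/8,G)$, and the other derivatives are nonnegative. This proves (P3).

Properties (P1)–(P3) also hold for convex combinations of profiles with the same center.

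**Step 2: moving the walls.** Put $a_k(t)=S_{d^k\lfloor t/d^k\rfloor}$. Let $f_t$ be the profile with $l_k=r_k=a_k(t)$. For $1\le t\le N$, let $m_t$ be the profile with
$$l_k=\min\{a_k(t-1),a_k(t)\},\qquad r_k=\max\{a_k(t-1),a_k(t)\}.$$
By (4), the three profiles $f_{t-1},m_t,f_t$ are all centered at $S_t$. Since each $B_k$ is nondecreasing,
$$m_t\le f_{t-1},\qquad m_t\le f_t.\tag{5}$$

Let $\nu(t)$ be the largest $k$ such that $d^k$ divides $t$, and put $\ell_t=2^{\nu(t)}$. Take $f\in\{f_{t-1},f_t\}$. The terms of $f$ and $m_t$ agree for $k>\nu(t)$. For each $k\le\nu(t)$, one of the two terms agrees and the other is translated by at most $2^k$. Summing over $k\le\nu(t)$ gives
$$0\le f-m_t\le\min\{\tfrac43\ell_t^2,\;2G\ell_t\},\qquad|f'-m_t'|\le2\ell_t.\tag{6}$$

**Step 3: interpolation.** Let $x_0=0$ and $x_t=x_{t-1}+2\ell_t$. At most $N/d^k$ indices have $\nu(t)=k$, so
$$x_N\le2N\sum_{k=0}^K(2/d)^k\le\begin{cases}2N(K+1),&d=2,\\6N,&d=3.\end{cases}\tag{7}$$
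Set $t(x)=t$ on $[x_{t-1},x_t)$, with $t(x)=0$ for $x<0$ and $t(x)=N$ for $x\ge x_N$. Set $s(x)=-1$ on the first half of each interval $[x_{t-1},x_t)$, and $s(x)=1$ elsewhere. Neither function depends on $S$.

Let $\psi(\lambda)=3\lambda^2-2\lambda^3$. For $\lambda\in[0,1]$, define
$$\begin{aligned}F(x_{t-1}+\lambda\ell_t,\cdot)&=(1-\psi(\lambda))f_{t-1}+\psi(\lambda)m_t,\\F(x_{t-1}+\ell_t+\lambda\ell_t,\cdot)&=(1-\psi(\lambda))m_t+\psi(\lambda)f_t.\end{aligned}$$
Put $F(x,\cdot)=f_0$ for $x\le0$ and $F(x,\cdot)=f_N$ for $x\ge x_N$.

Since $\psi'(0)=\psi'(1)=0$, the function $F$ is $C^1$. Each section $F(x,\cdot)$ satisfies (P1)–(P3) with center $S_{t(x)}$. By (5),
$$s(x)\,\partial_xF\ge0.\tag{8}$$
On $[0,1]$ we have $0\le\psi'\le3/2$ and $|\psi''|\le6$. Together with (6) and (P2), this gives
$$|\partial_xF|\le3G,\quad|\partial_yF|\le4G,\quad|\partial_{xx}F|\le8,\quad|\partial_{xy}F|\le3,\quad|\partial_{yy}F|\le4,$$
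where the last three bounds hold almost everywhere. Hence $F$ is $11$-smooth and $\|\nabla F\|\le5G$.

We need two further inequalities. The function $F(\cdot,y)$ is nonnegative and $8$-smooth on $\mathbb R$, so a gradient step of size $1/8$ shows that $(\partial_xF)^2\le16F$. By (P1), $F\le3|\partial_yF|$ when $|y-S_{t(x)}|\le4$. Using (P3) for the remaining $y$, we conclude that
$$|\partial_xF|\ge\tfrac14\ \Longrightarrow\ |\partial_yF|\ge\tfrac1{768}.\tag{9}$$

**Step 4: the Lyapunov function.** Let $F_i$ be the function built from the $i$th coordinate of the path. Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(x)=-\min\{1,(x_N+1-x)_+\}$, and set
$$V_S(x,y)=\varphi(x)+\sum_{i=1}^{d-1}F_i(x,y_i).$$
This function is $23$-smooth, and $\|\nabla V_S\|\le1+10G\le11G$. Also $V_S(0)=0$ and $V_S\ge-x_N-\frac12$. With (7), this proves (i).

Property (ii) follows from (8) and $|\varphi'|\le1$. Property (iii) holds by construction, and (iv) follows from (P3).

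For (v), first let $x<x_N$, so that $\varphi'(x)=-1$. Either $|\partial_xV_S|\ge\frac12$, or some $\partial_xF_i$ is at least $\frac14$. In both cases, using (9) in the second, $\|\nabla V_S\|\ge1/768>\varepsilon_0$. A point with $\|\nabla V_S\|\le\varepsilon_0$ therefore has $x\ge x_N$ and $t(x)=N$. Now (iv) gives (v). ∎

### A.4 Proof of Lemma 4

We construct the coordinates of the path from independent arrays, using the same $J$ for all of them. Consider one coordinate.

Let $U_{k,i}$, for $0\le k<K$ and $1\le i\le N/d^k$, be independent and uniform on $[-1,1]$. Let $W_k$ be the piecewise linear function with $W_k(0)=0$ and $W_k(i)=U_{k,i}$. Define
$$S_t=\theta\sum_{k=0}^{K-1}2^kW_k(t/d^k),\qquad\theta=\begin{cases}1/(2K),&d=2,\\1/8,&d=3.\end{cases}$$
If $|t-t'|\le d^m$, then
$$|S_t-S_{t'}|\le\theta\sum_{k<K}2^{k+1}\min(1,d^{m-k})\le2^m .$$
For $d=2$, the last step holds because each summand is at most $2^{m+1}$. For $d=3$, the sums over $k\le m$ and over $k>m$ are each at most $4\cdot2^m$. Thus $S$ is admissible.

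Let $\omega'$ consist of one such array for each coordinate, and draw $J$ independently. Obtain $\omega$ from $\omega'$ by resampling every entry with $(i-1)d^k\ge J$. The pair $(\omega,\omega')$ is exchangeable. The entry $U_{k,i}$ affects $S_t$ only if $t>(i-1)d^k$, so the two paths agree up to time $J$.

Now let $t=J+j$ with $j\ge1$. If $j=1$, take $k=0$. Otherwise take the largest $k$ with $2d^k\le j$. In both cases $k<K$ and $d^k\ge j/(2d)$, so
$$2^k\ge\tfrac14\,j^{\log_d2}.$$

Let $i$ be an integer nearest to $t/d^k$. If $j=1$, then $i-1=J$. Otherwise $(i-1)d^k\ge t-\frac32d^k\ge J$. So $U_{k,i}$ is resampled, and its coefficient in $S_t$ is at least $\theta2^{k-1}$.

Given $(\omega',J)$, the coordinate $S_t$ therefore has density at most
$$\frac1{\theta2^k}\le\frac4\theta\,j^{-\log_d2}=p_j .$$
Different coordinates use different resampled entries, so they are conditionally independent. ∎

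## Appendix B. Analysis of the Algorithms

Replacing $V$ by $c_1V$ leaves $R$ unchanged, so we take $c_1=1$.

A *test* at $\eta$ computes an estimate $\hat h$ with $\|\hat h-h(\eta)\|\le\varepsilon/8$, except with probability $\delta$. For $d\le2$, a coordinatewise median of batch means does this with $C(\sigma/\varepsilon)^2\log(1/\delta)$ queries. Indeed, by Chebyshev's inequality each batch of $C(\sigma/\varepsilon)^2$ responses has error at most $\varepsilon/16$ with conditional probability at least $3/4$. Azuma's inequality then shows that most batches do.

If $\|\hat h\|\le7\varepsilon/8$, the algorithm stops and returns $\eta$, which is then a valid output. Otherwise $\|h(\eta)\|>3\varepsilon/4$.

Each algorithm below makes at most $m=CR\log R$ tests. We take $\delta=1/(16m)$, so each test costs $O(\sigma^2\varepsilon^{-2}\log R)$ queries. We argue on the event that all tests are accurate, which has probability at least $15/16$.

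### B.1 Proof of the Upper Bound in Theorem 2

By H1, $|h|\le|V'|$, and the two have the same sign wherever $h\ne0$. A test that does not stop therefore reveals the sign of $V'$ and certifies $|V'|>3\varepsilon/4$.

Test the origin. By symmetry, assume that $V'(0)<-3\varepsilon/4$. Put $D=4\Delta/\varepsilon$ and
$$A=\{x\in(0,D):V'(x)>-\varepsilon/2\}.$$
At the left endpoint of each component of $A$ we have $V'=-\varepsilon/2$. The integral of $V'+\varepsilon/2$ over a component of length $\ell$ is thus at most $L\ell^2/2$. Writing $|A|$ for the Lebesgue measure of $A$, we get
$$-\Delta\le V(D)-V(0)\le-\varepsilon D/2+L|A|^2/2 .$$
It follows that $|A|/D\ge1/(\sqrt8R)$.

Test $\lceil8R\rceil$ independent uniform points of $(0,D)$. With probability at least $1-e^{-\sqrt8}>15/16$, one of them lies in $A$. The test at that point either stops or finds $V'>0$.

Once a point with $V'>0$ is known, bisect between it and the origin, keeping endpoints where $V'$ has opposite signs. After $O(\log R)$ tests, either the algorithm has stopped or the interval has length at most $\varepsilon/L$. In the second case the interval contains a zero of $V'$, so either endpoint satisfies $|h|\le|V'|\le\varepsilon$. The total number of tests is $O(R)$. ∎

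### B.2 Proof of Proposition 2

We have $\|\eta^\star\|\le\sqrt{2\Delta/L}$. Cover this disc by a $P\times P$ square grid with spacing $\varepsilon/(8L)$, where $P\le CR$. Let $q^\star$ be a grid point nearest to $\eta^\star$. We maintain a set of candidates for $q^\star$, initially the whole grid.

Suppose that $M\ge1$ candidates remain, and put $k=\lceil M/(4P)\rceil-1$. Mark the first $k$ and the last $k$ candidates in every row and every column. At most $4kP<M$ candidates are marked. An unmarked candidate $q$ has at least $k$ other candidates on each of its four axis-parallel rays.

Test $q$. If the test does not stop, some coordinate has $|\hat h_i|>\varepsilon/8$, so $h_i(q)$ has the sign of $\hat h_i$. Delete all candidates on the closed ray from $q$ in the direction $\operatorname{sign}(\hat h_i)e_i$.

This ray does not contain $q^\star$. If it did, then $\langle q-q^\star,h(q)\rangle\le0$, and H1 would give
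$$\|h(q)\|^2\le L\langle q-\eta^\star,h(q)\rangle\le L\|q^\star-\eta^\star\|\,\|h(q)\|\le\tfrac\varepsilon8\|h(q)\|.$$
This contradicts $\|h(q)\|>3\varepsilon/4$.

Each test that does not stop thus deletes at least $k+1\ge M/(4P)$ candidates and keeps $q^\star$. The algorithm must therefore stop within $4P\log(P^2)+1=O(R\log R)$ tests. ∎
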